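# THE POWERS OF A POLYHEDRAL CONVEX PROCESS OF FINITE NORM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The behavior of the powers of a matrix can be read from its Jordan form. If the spectral radius $\lambda$ is positive, the $k$-th power has size $\lambda^kk^d$ for some integer $d$. After division by this factor it follows a rotation, whose frequencies come from the eigenvalues of modulus $\lambda$.

Rockafellar [1974] developed an algebra in which matrices are replaced by polyhedral convex processes, the multifunctions whose graphs are polyhedral convex cones. These include the finitely generated models of von Neumann. In Section 9 of that paper he asked how eigenvalues govern the sequence $T,T^2,T^3,\dots$ when $T$ is neither linear nor of the traditional economic type. He also asked for a turnpike theory in the same generality.

We prove that the statement just made about matrices holds for every polyhedral convex process with $T(0)=\{0\}$ and positive spectral radius. The condition $T(0)=\{0\}$ says exactly that $T$ has a finite norm. We do not assume free disposal, irreducibility, uniqueness of equilibrium, or boundedness of $\lambda^{-k}T^k$, and a state need not have a successor. At most $n$ frequencies occur in dimension $n$. We also describe the limits of the normalized powers. Each is generated by plans with three phases: an entrance trajectory, a model in continuous time, and an exit trajectory.

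The closest earlier results are of three kinds. For models with free disposal, Rockafellar [1967] proved a limit theorem under a primitivity hypothesis. The turnpike theorems of Radner [1961] and McKenzie [1963] place efficient paths near a ray or a facet; see also Makarov and Rubinov [1970]. Closeness to a facet does not by itself determine which states can be attained at its far end.

Much more is known for recursions $v\to\max_A Av$ over suitable families of non-negative matrices. Orders of growth were found by Sladký [1980] and Rothblum and Whittle [1982], and expansions under aperiodicity conditions by Zijm [1987]. Asymptotic periodicity for Markov decision processes is due to Schweitzer and Federgruen [1977], and in a wider setting to Akian and Gaubert [2003]. In those theories the frequencies are roots of unity. This is no longer so once an activity can require several inputs.

Finally, Karimov, Ouaknine and Worrell [2026] and Wang and Tan [2026] have shown that a polyhedral relation with an infinite trajectory has an exponential-polynomial one. The first step in the proof of Theorem 2 reads a polynomial trajectory from the pole of a parametric linear program, a device which appears in the latter paper. Our problem is to find *all* the limits of endpoints of long finite trajectories.

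The difficulty is that composition of processes is discontinuous. An activity whose intensity tends to zero with the horizon can still restrict the endpoints, so an approximate trajectory need not be close to a true one. We therefore assign an exact order of magnitude, possibly negative, to every activity (Section 4). We then compare a trajectory of one length with prices of a different length (Sections 5–7). Economic consequences and a counterexample are given in Section 8.

## 2. Statement of the limit theorem

Let $T\colon R^n\to R^n$ be a polyhedral convex process, with graph $G(T)$, effective domain $D(T)$ and effective range $R(T)$. Assume $T(0)=\{0\}$. Then
$$\|T\|=\sup\{|y'|\mid y'\in T(y),\ |y|\le 1\}$$
is finite, and the *spectral radius* is
$$\lambda=\lim\|T^k\|^{1/k}=\inf\|T^k\|^{1/k}.$$
We write $\lesssim$ for inequality up to a constant factor independent of the horizon, and $\asymp$ for inequality in both directions.

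Choose a basis of the lineality space of $G(T)$, indexed by $F$, and nonzero generators of a complementary pointed cone, indexed by $P$. These are the *activities*. Arranging them in columns, we have
$$G(T)=\{(Ax,Bx)\mid x_P\ge0\},$$
with $x_F$ unrestricted. If $x_P\ge0$ and $Ax=0$, then $Bx=0$ and hence $x=0$. Therefore
$$|x|\lesssim|Ax|\quad\text{whenever }x_P\ge0.\tag{2.1}$$

The distance between two closed convex processes is the Hausdorff distance between the intersections of their graphs with the unit ball. This metric gives the usual set convergence of graphs, and the space is compact. Polarity of closed convex cones is continuous in it (Walkup and Wets [1967]), and hence so is the adjoint operation.

Let $\zeta_1,\dots,\zeta_r$ be complex numbers of modulus one. The closure of the set of powers $(\zeta_1^k,\dots,\zeta_r^k)$ is a compact group, each point of which is a limit of such powers with $k\to\infty$. A sequence $s_k$ in a metric space is *asymptotically quasi-periodic*, with *frequencies* $\zeta_i$, if there is a continuous mapping $\Psi$ on this group such that
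$$\operatorname{dist}\big(s_k,\Psi(\zeta_1^k,\dots,\zeta_r^k)\big)\to0.$$

THEOREM 1: Let $T\colon R^n\to R^n$ be a polyhedral convex process with $T(0)=\{0\}$ and spectral radius $\lambda>0$. There is an integer $d\ge0$ such that:

(a) $\|T^k\|\asymp\lambda^kk^d$;

(b) the processes $\lambda^{-k}k^{-d}T^k$ form an asymptotically quasi-periodic sequence with at most $n$ frequencies.

As frequencies one may take those $\zeta$, $|\zeta|=1$, for which the columns of $zA-B$ belonging to the *top activities* (defined in Section 4) have less than their generic rank at $z=\lambda\zeta$.

By (a), all the limits have finite, nonzero norm. If there is no frequency other than 1, the normalized powers converge. Assertion (b) passes to the adjoint $T^*$ by continuity.

Example 1 (Linear transformations). Here $P$ is empty and all activities are top activities. We recover the statement with which the paper began.

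Example 2 (An irrational frequency). Let $M$ be the circulant matrix with first row $\frac17(6,3,-2)$. It is a rotation about $\mathbf 1=(1,1,1)$ through an angle $\theta$ with $2\cos\theta=11/7$. This number is not an algebraic integer, so $\theta/\pi$ is irrational. Define a von Neumann model with free disposal by
$$T(y)=\{y'\mid 0\le y'\le Mx\text{ for some }0\le x\le y\}.$$
Let $a=\mathbf 1+\varepsilon a'$, where $a'$ is a unit vector orthogonal to $\mathbf 1$ and $\varepsilon$ is small. The states $M^ta$ and the prices $M^{t-k}a$ are all positive, and the latter prove the optimality of the former. Thus
$$\max\{a\cdot y\mid y\in T^k(a)\}=3+\varepsilon^2\cos k\theta .$$
So "quasi-periodic" cannot be replaced by "periodic", even for rational data.

## 3. Formal trajectories, prices and relations

Until the end of Section 7 we take $\lambda=1$, as we may by scaling $B$. Put $L(z)=zA-B$, and let $\sigma$ be the forward shift.

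A *formal trajectory* is a complex sequence $x(t)$, on an interval of integers, satisfying $L(\sigma)x=0$. Its states are $y(t)=Ax(t)=Bx(t-1)$. It is a *trajectory* if it is real and $x_P\ge0$. A trajectory of length $k$ is defined for $0\le t<k$, and has states $y(0),\dots,y(k)$.

To any row vectors $q(0),\dots,q(k)$, called *prices*, we attach the *losses* $m(t)=q(t)A-q(t+1)B$. Write $[x]_t=q(t)y(t)$. For every formal trajectory,
$$[x]_s-[x]_t=\sum_{s\le i<t}m(i)x(i).\tag{3.1}$$
The prices are *feasible* if they are real, $m_P\ge0$ and $m_F=0$. This means that $q(t)\in T^*(q(t+1))$.

Fix $\zeta$ with $|\zeta|=1$. A *$\zeta$-polynomial* is a sequence equal to $\zeta^t$ times a polynomial in $t$. A negative bound on its degree means that it vanishes. We write $\nabla=\sigma/\zeta-1$, and "ord" for order of vanishing at $\zeta$.

A *relation* is a row $r(z)=p(z)L(z)$, where $p$ is a polynomial row. It satisfies $r(\sigma)x=0$ for all formal trajectories.

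LEMMA: Let $X$ be the space of $\zeta$-polynomial formal trajectories with $\deg x_j\le n_j$, for given bounds $n_j$. A polynomial row $r'$ satisfies $(r'(\sigma)x)(0)=0$ on $X$ if and only if there is a relation $r$ with $\operatorname{ord}(r_j-r'_j)>n_j$ for all $j$.

Proof: Consider the space of all $\zeta$-polynomials with these degree bounds. The pairing $(r'(\sigma)x)(0)$ identifies its dual with $\bigoplus_{n_j\ge0}\mathbb C[z]/(z-\zeta)^{n_j+1}$. The space $X$ is the annihilator of the image of the relations. Take annihilators again. ∎

If $\zeta=1$ and $r'$ is real, then $r$ can be taken real.

## 4. The orders of the activities

Given $d$ and a horizon $k$, define for every integer $h$
$$W_h(t)=k^{-h}\Big(\frac{t+1}{k}\Big)^{(-h)_+}\Big(\frac{k-t}{k}\Big)^{(d-h)_+},\qquad0\le t<k.$$
These weights satisfy
$$W_{h+1}(t)\le 2W_h(t)/\min(t+1,k-t).\tag{4.1}$$

Given *orders* $e_j$, which are integers or $-\infty$, put
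$$I=\{j\mid e_j\ge1\},\qquad J=\{j\mid-\infty<e_j\le0\},\qquad Z=\{j\mid e_j=-\infty\}.$$
Let $\omega_j(t)=(t+1)^{e_j-1}$ for $j\in I$, and $\omega_j(t)=k^{e_j-1}$ for $j\in J$.

THEOREM 2: There are an integer $d\ge0$ and orders $e_j\le d+1$, equal to $d+1$ on $F$, with the following properties.

(a) $\|T^k\|\asymp k^d$.

(b) For each integer $h$ with $e_j\le h\le d+1$, the trajectories of length $k$ satisfy
$$\sum_tW_h(t)|x_j(t)|\lesssim|y(0)|.$$

(c) For each $k$ there is a trajectory $u$ of length $k$, with initial state $O(1)$, such that $u_j(t)\ge\omega_j(t)$ for $j\in P\setminus Z$.

Proof: *Step 1.* If $z>1$, $x_P\ge0$ and $L(z)x=0$, then $z^tx$ is a trajectory, so $x=0$. For $j\in P$, the problem
$$\text{maximize }x_j\quad\text{subject to}\quad x_P\ge0,\ |L(z)x|_\infty\le1$$
therefore has a finite value. Solve it and its dual over the field of real rational functions, ordered by their signs as $z\downarrow1$ (see Jeroslow [1973]). The value is $\asymp(z-1)^{-n_j}$ for an integer $n_j\ge0$.

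Let $\hat x(z)$ be the sum of the primal solutions. Then $L\hat x$ is regular at 1, and $\hat x_j\asymp(z-1)^{-n_j}$ on $P$.

The $j$-th dual solution is a row $p^j$ whose $\ell^1$ norm is the optimal value. The row $p^jL$ vanishes on $F$, is non-negative on $P$, and is at least 1 in position $j$. Thus $p=\sum(z-1)^{n_j}p^j$ is regular at 1, and $r=pL$ has $r_j\gtrsim(z-1)^{n_j}$. The reverse inequality holds because $r\hat x$ is bounded. Clearing denominators, we get a real relation with
$$r_F=0,\qquad r_j=(z-1)^{n_j}\rho_j(z),\quad\rho_j(1)>0\quad(j\in P).\tag{4.2}$$

The sequence $u^\circ(t)=\operatorname{Res}_{z=1}z^t\hat x(z)$ is a polynomial formal trajectory. For $j\in P$, its $j$-th coordinate vanishes if $n_j=0$. Otherwise it has degree $n_j-1$ and a positive leading coefficient. After a shift in time, $u^\circ$ is a trajectory on $t\ge0$, with $u_j^\circ(t)\gtrsim(t+1)^{n_j-1}$ whenever $n_j\ge1$.

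*Step 2.* By (2.1), $A_F$ is injective. Let $\delta(z)\ne0$ be the greatest common divisor of the maximal minors of $L_F$, with $\delta=1$ if $F$ is empty. There is a polynomial matrix $U$ with $UL_F$ equal to $\delta$ times the identity. Formal trajectories therefore satisfy
$$\delta(\sigma)x_F=-(UL_P)(\sigma)x_P.\tag{4.3}$$
A root $z$ of $\delta$ yields a nonzero formal trajectory $z^tx$ with $x_P=0$. Its real and imaginary parts are trajectories, so $|z|\le1$.

Call a $\zeta$-polynomial formal trajectory *admissible* if $\deg x_j<n_j$ on $P$. By (4.3), the degrees of the admissible ones are bounded, uniformly for $|\zeta|=1$. Let $d$ be the largest degree, or 0 if they all vanish. Then $n_j\le d+1$.

Suppose $x$ is admissible and of degree $d$. For large $C$, the sequences $Cu^\circ$, $Cu^\circ+\operatorname{Re}x$ and $Cu^\circ+\operatorname{Im}x$ are trajectories. By (2.1), $\|T^k\|\gtrsim k^d$ in this case.

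*Step 3.* Let $x$ be a trajectory of length $k$ with $|y(0)|\le1$. For $j\in P$, form $Y_j$ from $x_j$ by applying $d+1-n_j$ times the operation $f\to\sum_{0\le s\le t}f(s)$. Put
$$Y=\sum_{j\in P}Y_j,\qquad E=\max_{t<k}\big(Y(t)+|x_F(t)|\big).$$
Let $k_0$ be a fixed, sufficiently large integer.

By (4.2), the sequence $\sum_j\sigma^{n_j}\rho_j(\sigma)Y_j$ is annihilated by $(\sigma-1)^{d+1}$. It is thus a polynomial of degree at most $d$, with bounded coefficients. Multiply its value at $s$ by $\theta^{|s-t|}$ and sum over $0\le s<k-k_0$. If $\theta<1$ is close enough to 1, the coefficient of $Y_j(s)$ in the result is at least $\frac12\rho_j(1)\theta^{|s-t|}$, except within $k_0$ of the ends. Hence
$$Y(t)\lesssim k^d+\theta^{k-t}E.\tag{4.4}$$

We claim also that
$$|x_F(t)|\lesssim k^d+\max_{s\le t+k_0}Y(s)\qquad(t<k-k_0).\tag{4.5}$$
Write $\delta=\delta_0\prod(z-\zeta)^{N_\zeta}$, where $|\zeta|=1$ and the roots of $\delta_0$ lie inside the unit circle. The polynomials $\pi_0=\delta/\delta_0$ and $\pi_\zeta=\delta/(z-\zeta)^{N_\zeta}$ have no common root. So it suffices to bound $\pi_0(\sigma)x_F$ and each $\pi_\zeta(\sigma)x_F$. For the first, (4.3) is a stable recursion.

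For the others, $\nabla^{d+1}x_F$ vanishes on admissible $\zeta$-polynomials. By the Lemma, it is a fixed finite combination of shifts of $\nabla^{n_j}x_j$, $j\in P$, and of $\nabla^{N_\zeta+d+1}x_F$. Apply $\pi_\zeta(\sigma)$ and use (4.3). Then $\nabla^{d+1}\pi_\zeta(\sigma)x_F$ is a combination of shifts of the $\nabla^{n_j}x_j$ alone. Inverting $\nabla$ by summation, $d+1$ times, gives (4.5).

Since $\lambda=1$, for every $\varepsilon>0$ the quantity $Y+|x_F|$ grows in $s$ steps by a factor at most $C_\varepsilon(1+\varepsilon)^s$. Here we use that the intermediate sums of $x_j$ are bounded by $Y_j$. For $s>k_0$, (4.4) and (4.5) now give
$$E\le C'_\varepsilon(1+\varepsilon)^s(k^d+\theta^sE).$$
Choose $(1+\varepsilon)\theta<1$, and then $s$ large. It follows that $E\lesssim k^d$. This proves $\|T^k\|\lesssim k^d$. It also proves the estimate in (b) for $h=d+1$, and for $j\in P$ with $h\ge n_j$.

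Suppose there were no nonzero admissible sequence. Then $d$ and all $n_j$ would vanish, and $\delta$ would have no root on the circle. We would have $\sum_t|x_P(t)|\lesssim1$, and by (4.3) also $\sum_t|x_F(t)|\lesssim1$. Some $x(t)$ would be $O(1/k)$, and hence $\|T^k\|\lesssim1/k$. This contradicts $\lambda=1$, and (a) is proved.

*Step 4.* Put $e_j=d+1$ on $F$, and $e_j=n_j$ for $j\in P$ with $n_j\ge1$. Let $U_0$ be the set of remaining indices. We treat $h=0,-1,\dots$ in turn. At stage $h$, orders greater than $h$ have been assigned outside $U_h$, and (b) holds for them. The estimate with weight $W_h$ holds on $U_h$.

Consider the real polynomial formal trajectories with $\deg x_i\le e_i-h$ outside $U_h$ and with constant coordinates on $U_h$. These constants form a subspace $V$. By the theorem of Tucker [1956], there are non-negative vectors $v\in V$ and $c\in V^\perp$ with $v+c>0$. Let $u^h$ realize $v$. Put $e_j=h$ where $v_j>0$, and let $U_{h-1}$ be the support of $c$.

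The Lemma gives a real relation with
$$r_j(1)=c_j>0\quad(j\in U_{h-1}),\qquad\operatorname{ord}r_i\ge e_i-h+1\quad(i\notin U_{h-1}).$$
The function $W_{h-1}$ is a polynomial in $t$, and its $l$-th difference is $O(W_{h-1+l})$. Multiply $r(\sigma)x=0$ by $W_{h-1}$ and sum by parts. The boundary terms are $O(1)$ by (a). The coefficient of $x_i(t)$ is $O(W_{e_i}(t))$ outside $U_{h-1}$. On $U_{h-1}$, the coefficient of $x_j(t)$ is $c_jW_{h-1}(t)+O(W_h(t))$. Since these $x_j$ are non-negative, the estimate with weight $W_{h-1}$ follows on $U_{h-1}$.

Put $e_j=-\infty$ on $\bigcap U_h$. This proves (b).

For (c), take a large multiple of $u^\circ+\sum\varepsilon_hk^{h-1}u^h$, summed over the finitely many $h\le0$ which occur as orders. The term with index $h$ is $O(\varepsilon_h\omega_j)$ in coordinates of order greater than $h$. It equals $\varepsilon_hv_j\omega_j$ in those of order $h$, and it vanishes in the rest. It is enough to choose the positive numbers $\varepsilon_h$ successively small as $h$ decreases. ∎

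The *top activities* are those of order $d+1$. Assertion (b) is a turnpike theorem for all trajectories. Starting from the unit ball, any other activity can exceed the level $\varepsilon k^d$ in at most $C/\varepsilon$ periods, whatever $k$ may be.

If $D(T)$ contains no line, then $F$ is empty. The leading coefficient of $u^\circ$ then gives balanced growth at the spectral radius, using exactly the top activities.

Applying (3.1) to the trajectory in (c), we get a bound on the dual side. Feasible prices with $q(0)=O(1)$ and $q(k)=O(k^{-d})$ satisfy
$$\sum_t\sum_{j\notin Z}\omega_j(t)m_j(t)\lesssim1.\tag{4.6}$$

## 5. The asymptote of an infinite trajectory

A $\zeta$-polynomial formal trajectory has *level* $h$ if $\deg x_j\le e_j-h$ for all $j$. Its *leading vector* $v$ consists of the coefficients of $\zeta^tt^{e_j-h}/(e_j-h)!$.

A relation has *level* $h$ at $\zeta$ if $\operatorname{ord}r_j\ge e_j-h$ for all $j$. Its leading vector $c$ consists of the coefficients of $(z/\zeta-1)^{e_j-h}$.

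Both vectors are set equal to zero where $e_j<h$. The Lemma has the following consequence.

(L) *A vector $v$ supported on $\{j\mid e_j\ge h\}$ is the leading vector of a $\zeta$-polynomial formal trajectory of level $h$ if and only if $c\cdot v=0$ for all relations of level $h$ at $\zeta$.*

The product $c\cdot v$ is bilinear. Let $\Omega$ consist of 1 and the points of the unit circle at which some set of columns of $L$ has less than its generic rank. This set is finite and closed under conjugation.

An infinite trajectory may fluctuate irregularly forever. The next theorem says that prices see little more than a polynomial part of it. The proof uses a dyadic decomposition of Littlewood–Paley type, and the conclusion is in the spirit of compensated compactness (Murat [1978]). It is valid for arbitrary real $A,B$ and arbitrary orders.

THEOREM 3: Let $x$ be a formal trajectory on $t\ge0$ such that
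$$\sum_{t<\ell}|x_j(t)|=O(\ell^{e_j})\ \ (j\in I),\qquad\sum_t(t+1)^{-h}|x_j(t)|<\infty\ \ (e_j\le h\le0).\tag{5.1}$$
Then $x$ is a sum $Q+x'+x''$ of formal trajectories with these properties.

(a) $Q=\sum_{\zeta\in\Omega}Q_\zeta$, where $Q_\zeta$ is a $\zeta$-polynomial formal trajectory of level 1.

(b) $x''$ decreases faster than every power of $t$, and $x''_Z=x_Z$.

(c) Fix $0<\tau\le1/8$, and let prices be given for a sequence of horizons $k\to\infty$. Suppose that $q(0)$, $q(k)$ and $m_j(t)$, $j\notin Z$, are bounded by a power of $k$. Suppose also that $\sum_{t\le k/2}|m_j(t)|=O(k^{1-e_j})$ for $j\in J$. Then there are times $t\in[2\tau k,3\tau k]$ with
$$|[x']_t|\le C\sum_{j\in I}\ \sum_{\tau k\le s\le4\tau k}s^{e_j-1}|m_j(s)|+o(1),\tag{5.2}$$
where $C$ depends neither on $\tau$ nor on the prices.

Proof: *Step 1.* The sequence $x$ has at most polynomial growth, and $x_Z$ decreases rapidly. Put the submatrix of $L$ formed by the columns outside $Z$ in Smith normal form. In the new coordinates, each unknown is either free or satisfies a scalar recurrence with a rapidly decreasing right side.

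Such a recurrence has a rapidly decreasing solution. Indeed, one inverts each linear factor by summing over the past if its root lies inside the circle, and over the future otherwise. Any solution of polynomial growth is therefore a rapidly decreasing sequence plus $\zeta$-polynomials with $|\zeta|=1$.

Keep these polynomials, extend the free unknowns by zero to $t<0$, and transform back. We obtain $x=\xi+x''$, with $x''$ as in (b). Here $\xi$ is a formal trajectory on all the integers, with polynomial growth and $\xi_Z=0$. It satisfies (5.1). We delete the columns $Z$ for the rest of the proof.

*Step 2.* A *basis* is a maximal set $S$ of columns of $L$ independent over $\mathbb C(z)$. Let $\delta_S$ be the greatest common divisor of its maximal minors. Let $G^S(z)$ be the square matrix with $LG^S=0$, with zero columns on $S$, and equal to the identity in the rows and columns outside $S$. As in (4.3),
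$$\delta_S(\sigma)\xi=(\delta_SG^S)(\sigma)\xi.$$
By Cramer's rule, a nonzero entry $G^S_{ij}$ with $i\in S$ is a constant times $\delta_{S'}/\delta_S$, where $S'$ is the basis obtained by exchanging $i$ for $j$.

Take $N$ larger than all $\deg\delta_S$ and all $|e_j|+1$. Choose polynomials $\pi_\zeta$, $\zeta\in\Omega$, with sum 1, such that $\pi_\zeta$ is divisible by $(z-\zeta')^N$ for each other $\zeta'\in\Omega$.

A rational function without poles on the unit circle acts on sequences of polynomial growth, by convolution with an exponentially decreasing kernel. We use the same letter for the function and the operator. Fix $\zeta\in\Omega$. For every basis $S$ and every polynomial $K$ divisible by $(z-\zeta)^N$, we have
$$K\pi_\zeta\xi=(K\pi_\zeta G^S)\xi.\tag{5.3}$$

For $l\ge0$ define
$$a_l=2^{-l}\sum_{0\le s<2^l}(z/\zeta)^s,\qquad\Phi_l=1-(1-a_l^{2N+1})^N,\qquad K_l=\Phi_l-\Phi_{l+1}.$$
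Then $\Phi_0=1$, the degrees are $O(2^l)$, and both $1-\Phi_l$ and $K_l$ are divisible by $(z-\zeta)^N$.

The coefficients of $\nabla^i\Phi_l$ for $0\le i\le2N$, and of $\nabla^iK_l$ for $|i|\le N$, are $O(2^{-l(i+1)})$. For $i\ge0$ this follows from the factor $a_l^{2N+1}$, since $\nabla a_l$ has $\ell^1$ norm $2^{1-l}$ and $a_l$ has coefficients $2^{-l}$. For $i<0$ it follows by summation.

*Step 3.* Choose a basis maximizing $\sum_{i\in S}e_i+\frac12|S\cap I|-\operatorname{ord}\delta_S$, and write $G=G^S$. The exchange formula gives
$$\operatorname{ord}G_{ij}\ge e_j-e_i,\quad\text{with strict inequality if }j\in I,\ i\in J.\tag{5.4}$$

Solve $\nabla^N\psi_j=\xi_j$ by $N$ summations. For $j\in I$, sum from 0 each time. For $j\in J$, make the first $1-e_j$ summations from $+\infty$ and the others from 0. By (5.1), as $t\to\infty$, $\psi_j(t)$ is $O(t^{e_j+N-1})$ on $I$ and $o(t^{e_j+N-1})$ on $J$. Define
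$$Q_\zeta=\pi_\zeta\xi-(\pi_\zeta\nabla^NG)\psi.$$
This is a formal trajectory, and $\nabla^NQ_\zeta=0$ by (5.3). Thus it is a $\zeta$-polynomial, and $\Phi_lQ_\zeta=Q_\zeta$.

For large $\ell$, put $w_j=\ell^{e_j-1}$ on $I$ and $w_j=\varepsilon(\ell)\ell^{e_j-1}$ on $J$. Let $\varepsilon(\ell)\ge1/\ell$ tend to zero so slowly that, for all $\zeta\in\Omega$,
$$\sum_{\ell\le s\le4\ell}\big(|\xi_j(s)|+\ell^{-N}|\psi_j(s)|\big)\lesssim\ell w_j.\tag{5.5}$$
By (5.4), $\ell^{-\operatorname{ord}G_{ij}}\le w_i/w_j$.

Let $l^*$ be the largest $l$ with $\deg\Phi_l\le\ell/2$, so that $2^{l^*}\asymp\ell$. For $l<l^*$, let $G^l$ belong to a basis maximizing $2^{-l\operatorname{ord}\delta_S}\prod_{i\in S}w_i$. Then $2^{-l\operatorname{ord}G^l_{ij}}\le w_i/w_j$. From (5.3),
$$\pi_\zeta\xi-Q_\zeta=\sum_{l<l^*}(K_l\pi_\zeta G^l)\xi+(\ell^N\Phi_{l^*}\pi_\zeta\nabla^NG)(\ell^{-N}\psi).$$

Call the terms on the right $X_0,\dots,X_{l^*}$. Each has the form $X_l(t)=\sum_sg(t-s)f(s)$, where $f$ is $\xi$ or $\ell^{-N}\psi$ and the columns of $g$ are formal trajectories. The coefficient bounds in Step 2 give, for some $c_0>0$,
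$$|g_{ij}(u)|\lesssim(w_i/w_j)\,2^{-l}\kappa_l(u),\qquad\kappa_l(u)=\exp(-c_0|u|/2^l).\tag{5.6}$$
For $|u|\ge\ell$, the kernel is also bounded by a power of $\ell$ times $e^{-c_0|u|}$.

In particular, on $[2\ell,3\ell]$ the $i$-th coordinates of $\Phi_{l^*}\pi_\zeta\xi$ and of $X_{l^*}$ are $O(w_i)$. Their difference is $Q_\zeta$, which therefore has level 1. Put $x'=\xi-\sum Q_\zeta$.

*Step 4.* Let $\ell=\tau k$ and $t\in[2\ell,3\ell]$. Evaluate $[g(\cdot-s)f(s)]_t$ by (3.1), using the interval from $t$ to $k$ if $s\le t$, and the interval from 0 to $t$ if $s>t$. Only losses $m(t')$ with $|t'-s|=|t'-t|+|t-s|$ then occur.

The boundary terms, and the terms in which $s$ or $t'$ lies outside $[\ell,4\ell]$, have an exponentially small sum. On this interval put
$$\alpha=\sum_iw_i|m_i|,\qquad\beta=\sum_j|f_j|/w_j,$$
and let both vanish elsewhere. By (5.6), apart from the exponentially small error, $|[X_l]_t|$ is at most a constant times
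$$b_l(t)=2^{-l}(\kappa_l*\alpha)(t)\,(\kappa_l*\beta)(t).$$
We have $\|\beta\|_1\lesssim\ell$ by (5.5). The Cauchy–Schwarz inequality yields
$$\frac1\ell\sum_tb_l(t)^{1/2}\lesssim(2^l\|\alpha\|_1/\ell)^{1/2}.$$
Sum over $l\le l^*$ and $\zeta\in\Omega$. At some $t\in[2\ell,3\ell]$ we get $\sum b_l(t)^{1/2}\lesssim\|\alpha\|_1^{1/2}$, and hence $\sum b_l(t)\lesssim\|\alpha\|_1$. For fixed $\tau$, the contribution of $J$ to $\|\alpha\|_1$ is $O(\varepsilon(\ell))$. This proves (5.2). ∎

We call any $Q$ with these properties an *asymptote* of $x$.

Theorem 3 will also be used at the far end of the horizon. *Time reversal* exchanges $A$ and $B$, replaces $x(t)$ by $x(-1-t)$, and replaces the orders by $e_j-d$. The prices become $-k^dq(k-t)$. Their losses are $k^dm(k-1-t)$, so their signs are preserved. After reversal, $I$ is the set of top activities.

## 6. The limiting model

Let $\gamma=(\zeta)_{\zeta\in\Omega}$, and let $\Gamma$ be the closure of its powers. Every $\zeta$ in the multiplicative group generated by $\Omega$ determines a character $\chi_\zeta$ of $\Gamma$, with $\chi_\zeta(\gamma^t)=\zeta^t$. All characters arise in this way.

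A smooth function $\varphi$ on the real line has *class* $h$ if it vanishes to order at least $(-h)_+$ at 0 and at least $(d-h)_+$ at 1. Its derivative $D\varphi$ then has class $h+1$. For a measure $\mu_j$ on $[0,1]\times\Gamma$ and a function of class $e_j$, put
$$\langle\mu_j,\varphi\rangle_\zeta=\int\frac{\varphi(s)\,\overline{\chi_\zeta(\eta')}}{s^{(-e_j)_+}(1-s)^{(d-e_j)_+}}\,d\mu_j(s,\eta').$$
The integrand is extended continuously to $s=0$ and $s=1$.

A *plan from $a$ to $b$ with phase* $\eta\in\Gamma$ consists of the following.

(i) A trajectory $x^-$ on $t\ge0$, starting at $a$ and satisfying (5.1), together with an asymptote $Q^-$. We denote the leading vector of $Q^-_\zeta$ by $v^-_\zeta$.

(ii) A trajectory $x^+$ on $t<0$, ending at $b$ and satisfying (5.1) after time reversal, together with an asymptote. In the original time this is $Q^+(t)=\sum\zeta^tv^+_\zeta$. Each $v_\zeta^+$ is supported on the top activities, and $L(\zeta)v^+_\zeta=0$.

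(iii) Finite real measures $\mu_j$, $j\notin Z$, on $[0,1]\times\Gamma$, non-negative for $j\in P$, such that
$$\sum_{e_j\ge h}c_j\langle\mu_j,(-D)^{e_j-h}\varphi\rangle_\zeta=(c\cdot v^-_\zeta)\,(-D)^{-h}\varphi(0)-\overline{\chi_\zeta(\eta)}\,(c\cdot v^+_\zeta)\,(-D)^{d-h}\varphi(1).\tag{6.1}$$

Equation (6.1) is required for every character, every $h\le d+1$, every leading vector $c$ of a relation of level $h$ at $\zeta$, and every $\varphi$ of class $h$. A term with a negative power of $D$ is omitted, and $v^\pm_\zeta=0$ outside $\Omega$. Thus (6.1) is the weak form of a system of linear differential equations on $[0,1]$, with boundary data supplied by the two asymptotes.

THEOREM 4: If $k\to\infty$ in such a way that $\gamma^k\to\eta$, then $k^{-d}T^k$ converges to the process
$$T_\eta(a)=\{b\mid\text{there is a plan from }a\text{ to }b\text{ with phase }\eta\}.$$

By compactness, we may pass to a subsequence along which $k^{-d}T^k$ converges to some closed convex process $T'$. We must show that $T'=T_\eta$.

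Proof that $T'\subset T_\eta$: Let $b\in T'(a)$. Take trajectories $x^k$ of length $k$ with $y(0)\to a$ and $k^{-d}y(k)\to b$. Along a subsequence,
$$x^k(t)\to x^-(t)\quad(t\ge0),\qquad k^{-d}x^k(k+t)\to x^+(t)\quad(t<0).$$
For $x^-$, the first condition in (5.1) follows from Theorem 2(b) with horizon $2\ell$. For $x^+$ it holds because $x^+$ is bounded. The second condition follows at both ends from Theorem 2(b) and Fatou's lemma. Choose asymptotes $Q^\pm$.

Let $t_k\to\infty$, with $t_k=o(k)$, so slowly that the errors in both convergences are at most $2^{-t_k}$ for $|t|\le t_k+1$. Along a further subsequence, the measures
$$\sum_{t_k\le t<k-t_k}W_{e_j}(t)\,x^k_j(t)\,\delta_{(t/k,\gamma^t)}$$
converge weakly to measures $\mu_j$.

To verify (6.1), let $r=pL$ have level $h$ at $\zeta$, and let $\varphi$ have class $h$. Put $\phi(t)=\zeta^{-t}k^{-h}\varphi(t/k)$, and use the complex prices $q=\sigma^{-1}p(\sigma^{-1})\phi$. Their losses are $m=r(\sigma^{-1})\phi$. By Taylor's formula,
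$$m_j(t)=c_j\zeta^{-t}k^{-e_j}\big((-D)^{e_j-h}\varphi\big)(t/k)+O(W_{e_j+1}(t))\qquad(j\notin Z).\tag{6.2}$$
The first term is absent if $e_j<h$. On $Z$ we have $m_j=O(W_h)$. By (4.1) and Theorem 2(b), the error terms and the terms from $Z$ contribute $O(1/t_k)$ to $\sum_{t_k\le t<k-t_k}m(t)x^k(t)$. The left side of (6.1) is therefore the limit of
$$[x^k]_{t_k}-[x^k]_{k-t_k}.$$

We show that $[x^k]_{t_k}-[Q^-]_0\to0$. Since $|q(t)|\lesssim(t+1)^{|h|}$, we may replace $x^k$ by $x^-$. Fix $\tau$ and take $t\in[2\tau k,3\tau k]$ from Theorem 3.

The losses are $O(k^{-e_j})$ on $I$, are $O((t+1)^{-e_j})$ on $J$, and are bounded by a power of $t+1$ on $Z$. Hence (3.1), (5.1) and (5.2) show that each of
$$[x^-]_{t_k}-[x^-]_t,\qquad[x^-]_t-[Q^-]_t,\qquad[Q^-]_t-[Q^-]_0$$
is $O(\tau)+o(1)$. Since $\tau$ is arbitrary, the assertion follows.

If $h\ge1$, then $q(0)\to0$ and $[Q^-]_0\to0$. If $h\le0$, we may cut $\varphi$ off near 1 without changing $q(0)$. Then $[Q^-]_0=\sum_tm(t)Q^-(t)$. The frequencies other than $\zeta$ average out, and by (6.2) the limit is
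$$\sum_{j\in I}c_jv^-_{\zeta,j}\int_0^1\frac{s^{e_j-1}}{(e_j-1)!}(-D)^{e_j-h}\varphi(s)\,ds=(c\cdot v^-_\zeta)(-D)^{-h}\varphi(0).$$

Put $\hat Q(t)=k^dQ^+(t-k)$. Time reversal gives $[x^k]_{k-t_k}-[\hat Q]_k\to0$. If $h=d+1$, then $[\hat Q]_k\to0$. Otherwise we cut $\varphi$ off near 0, and find that $[\hat Q]_k=-\sum_tm(t)\hat Q(t)$ tends to
$$\overline{\chi_\zeta(\eta)}\,(c\cdot v^+_\zeta)(-D)^{d-h}\varphi(1).$$
This proves (6.1). ∎

## 7. Passing from a plan to another horizon

Proof that $T_\eta\subset T'$: Let a plan from $a$ to $b$ be given. By the bipolar theorem, it is enough to prove $\bar q\cdot a\ge\bar p\cdot b$ whenever $\bar q\in T'^*(\bar p)$.

The adjoint operation is continuous, and $(T^k)^*=(T^*)^k$ (Rockafellar [1974], Theorem 4). Hence there are feasible prices with $q(0)\to\bar q$ and $k^dq(k)\to\bar p$. By (4.6), we may suppose that
$$\sum_t\sum_{j\notin Z}\omega_j(t)m_j(t)\,\delta_{t/k}$$
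converges weakly to a finite non-negative measure $\nu$ on $[0,1]$.

*Step 1.* Fix $\tau$. The hypotheses of Theorem 3(c) hold at both ends, by (4.6). Let $t_-\in[2\tau k,3\tau k]$ be the time furnished for $x^-=Q^-+x'+x''$. Feasibility gives $[x^-]_0\ge[x^-]_{t_-}$.

We also have $\operatorname{Re}[x'']_{t_-}\ge-o(1)$. To see this, apply (3.1) from $t_-$ to $k$. The terms from $Z$ are non-negative, and the others tend to zero by rapid decrease. Thus
$$\bar q\cdot a\ge\operatorname{Re}[Q^-]_{t_-}-C\nu([\tau,4\tau])-o(1).\tag{7.1}$$
By time reversal there is $t_+\in[k-3\tau k,k-2\tau k]$ with
$$\bar p\cdot b\le\operatorname{Re}[\hat Q]_{t_+}+C\nu([1-4\tau,1-\tau])+o(1).\tag{7.2}$$
It remains to connect $Q^-$ to $\hat Q$ by a formal trajectory which is nearly non-negative on $P$.

*Step 2.* We replace the measures by polynomials, using a variant of the Bernstein–Durrmeyer operators (see Derriennic [1981]). Put
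$$b_{\alpha,\beta}(s)=\frac{s^\alpha(1-s)^\beta}{\alpha!\,\beta!},$$
with value zero if an index is negative. For $N>d$ and any integer $e$, define
$$H_e(u,s)=N!\,(N-d+1)!\sum_\alpha b_{\alpha+e,\,N-d-\alpha}(u)\,b_{\alpha,\,N-e-\alpha}(s).$$
This kernel is non-negative on $[0,1]^2$ and has class $e$ in $s$. It is divisible by $u^e$ if $e\ge1$, and it vanishes at $u=1$ if $e=d+1$. The identity $Db_{\alpha,\beta}=b_{\alpha-1,\beta}-b_{\alpha,\beta-1}$ gives
$$D_uH_e=-D_sH_{e-1}.\tag{7.3}$$
Put $\epsilon_N=d/(N+1)$. Then
$$\begin{aligned}(-D_s)^{-h}H_h(u,0)&=-D^{1-h}(1-u)^{N-d+1}&&(h\le0),\\(-D_s)^{d-h}H_h(u,1)&=(1-\epsilon_N)D^{d+1-h}u^{N+1}&&(h\le d).\end{aligned}\tag{7.4}$$
Only the term $\alpha=-h$ contributes in the first line, and only $\alpha=N-d$ in the second.

For $j\in I$, let $g_j$ be the $(e_j-1)$-fold primitive from 0 of $(1-u)^{N-d+1}$. Let $g_j=0$ on $J$. Define the polynomials
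$$f_{\zeta,j}(u)=\langle\mu_j,H_{e_j}(u,\cdot)\rangle_\zeta+v^-_{\zeta,j}\,g_j(u)+(1-\epsilon_N)\overline{\chi_\zeta(\eta)}\,v^+_{\zeta,j}\,u^{N+1}.$$
We claim that every relation of level $h$ at $\zeta$ satisfies
$$\sum_{e_j\ge h}c_jD^{e_j-h}f_{\zeta,j}=0.\tag{7.5}$$

By (7.3), the contribution of the measures is the left side of (6.1) with $\varphi=H_h(u,\cdot)$. By (7.4), the first term on the right of (6.1) cancels the contribution of $v^-_\zeta$ when $h\le0$. The second cancels that of $v^+_\zeta$ when $h\le d$.

In the remaining cases those contributions vanish by (L). Indeed, for $h\ge1$ the relation $(z/\zeta-1)^{h-1}r$ has level 1 and the same leading vector, so $c\cdot v^-_\zeta=0$. For $h=d+1$ we have $c\cdot v^+_\zeta=0$, since $\zeta^tv^+_\zeta$ has level $d+1$. This proves (7.5).

Evaluate (7.5) at zero. By (L), there is a $\zeta$-polynomial formal trajectory $x^{\zeta,h}$ of level $h$ with leading vector $(D^{e_j-h}f_{\zeta,j}(0))_j$. Only finitely many of these vectors are nonzero. They vanish for $h\ge2$, and for $h=1$ the vector is $v^-_\zeta$. The finite sum
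$$X_\zeta=Q^-_\zeta+\sum_{h\le0}k^{h-1}x^{\zeta,h}$$
is an exact formal trajectory, and it vanishes on $Z$.

The leading terms of its $j$-th coordinate add up to $\zeta^tk^{e_j-1}f_{\zeta,j}(t/k)$. The other terms of the sum over $h\le0$ are $O(\omega_j(t)/k)$. Those of $Q^-_\zeta$ are $O(\omega_j(t)/(t+1))$.

Choose a non-negative trigonometric polynomial $\Theta=\sum\theta_\zeta\chi_\zeta$ on $\Gamma$ with $|\theta_\zeta-1|\le1/N$ for $\zeta\in\Omega$. Such polynomials exist on any compact abelian group. Put
$$X=\operatorname{Re}\sum_\zeta\theta_\zeta X_\zeta,\qquad\tilde Q=\operatorname{Re}\sum_\zeta\theta_\zeta Q^-_\zeta.$$
For $j\in P$, the contribution of $\mu_j$ to the leading terms of $X_j(t)$ is non-negative, because
$$\sum_\zeta\theta_\zeta\zeta^t\,\overline{\chi_\zeta(\eta')}=\Theta(\gamma^t\eta'^{-1})\ge0.$$

*Step 3.* We apply (3.1) and (4.6) on three intervals. Below, $C$ is independent of $N$ and $\tau$, while $C_N$ is independent of $\tau$. The terms $o(1)$ refer to $k\to\infty$ with $N$ and $\tau$ fixed. The coordinates $F$ have no losses.

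For $0\le t<t_-$ and $j\in P\setminus Z$, we have
$$X_j-\tilde Q_j\ge-(C_N\tau+o(1))\omega_j.$$
On $I$ this holds because only levels $h\le0$ occur in the difference. On $J$ it follows from the non-negativity just noted. The initial state of $X-\tilde Q$ tends to zero. Moreover each $[Q^-_\zeta]_t$ is bounded, by (4.6). Consequently
$$[X]_{t_-}\le\operatorname{Re}[Q^-]_{t_-}+C/N+C_N\tau+o(1).\tag{7.6}$$

For $t_-\le t<t_+$ and $j\in P\setminus Z$, we have $X_j(t)\ge-(C\beta_N(t/k)+o(1))\omega_j(t)$, where
$$\beta_N(u)=u^{N+1-d}+\sum_{j\in I}u^{1-e_j}g_j(u).$$
These functions are uniformly bounded, and they tend to zero at every point of the open interval $(0,1)$ as $N\to\infty$. We obtain
$$[X]_{t_+}\le[X]_{t_-}+C\int_{(0,1)}\beta_N\,d\nu+o(1).\tag{7.7}$$

For $t_+\le t<k$, note that $g_j\le C/N$ on $[\frac12,1]$ and that $\zeta^k\to\chi_\zeta(\eta)$. The top coordinates therefore satisfy
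$$|X_j-\operatorname{Re}\hat Q_j|\le(C/N+C_N\tau+o(1))k^d.$$
The other coordinates outside $Z$ have $\hat Q_j=0$, $X_j\ge-(C/N+o(1))\omega_j$ and $X_j=o(k^d)$. These bounds control both the losses and the final state in (3.1), since $q(k)=O(k^{-d})$. Hence
$$\operatorname{Re}[\hat Q]_{t_+}\le[X]_{t_+}+C/N+C_N\tau+o(1).\tag{7.8}$$

Combining (7.1), (7.2) and (7.6)–(7.8), we get
$$\bar p\cdot b-\bar q\cdot a\le C\nu([\tau,4\tau])+C\nu([1-4\tau,1-\tau])+C_N\tau+\frac CN+C\int_{(0,1)}\beta_N\,d\nu.$$
Let $\tau\to0$ and then $N\to\infty$. The right side tends to zero, since it involves no mass of $\nu$ at 0 or 1. Theorem 4 is proved. ∎

Proof of Theorem 1: Assertion (a) is Theorem 2(a).

To see that $T_\eta$ is continuous in $\eta$, let $\eta_i\to\eta$. Choose $k_i\to\infty$ with $\gamma^{k_i}$ within $1/i$ of $\eta_i$ and $k_i^{-d}T^{k_i}$ within $1/i$ of $T_{\eta_i}$. Theorem 4 then gives $T_{\eta_i}\to T_\eta$. By compactness of $\Gamma$,
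$$\operatorname{dist}(k^{-d}T^k,T_{\gamma^k})\to0.$$

The phase enters the definition of a plan only through the products $\overline{\chi_\zeta(\eta)}\,(c\cdot v^+_\zeta)$. Suppose that the top columns of $L$ have their generic rank at $\zeta$. Then $v^+_\zeta=v(\zeta)$ for a rational null vector $v(z)$ of these columns, regular at $\zeta$. For a relation of level $h$, the coefficient of $(z/\zeta-1)^{d+1-h}$ in the identity $r(z)v(z)=0$ is $c\cdot v^+_\zeta$. This number therefore vanishes.

It follows that $T_\eta$ depends only on the coordinates of $\eta$ at which the top columns lose rank. These are roots of a nonzero minor of degree at most $n$. ∎

## 8. Economic models and a counterexample

The conditions regarded as most natural for production in Rockafellar [1974] are
$$D(T)=R^n_+,\qquad R(T)\subset R^n_+,\qquad T(0)=\{0\}.\tag{8.1}$$
Free disposal is not among them. Under these conditions we can follow the attainable sets from any single state, including a state on the boundary.

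THEOREM 5: Let $T$ be a polyhedral convex process satisfying (8.1), and let $a\ge0$. Either $T^k(a)=\{0\}$ for large $k$, or there are $\lambda_a>0$ and an integer $d_a\ge0$ such that the sets $\lambda_a^{-k}k^{-d_a}T^k(a)$ are asymptotically quasi-periodic in the Hausdorff metric, with no limit equal to $\{0\}$.

Proof: For $y\ge y'\ge0$ we have
$$T(y)\supset T(y')+T(y-y'),\tag{8.2}$$
and the last set is a nonempty subset of $R^n_+$. Let $S_k$ be the largest support of a point of $T^k(a)$. By (8.2), $S_k$ determines $S_{k+1}$. The supports are therefore eventually periodic, with some period $N$. If one is empty, the first alternative holds.

Otherwise fix a large $k_0$, and put $S=S_{k_0}$ and $C=T^{k_0}(a)$. The restriction $T_0$ of $T^N$ to $R^S_+$ satisfies (8.1). For a positive $y$, the set $T_0(y)$ contains a point $\ge\varepsilon y$ for some $\varepsilon>0$. By (8.2), $T_0$ has positive spectral radius, so Theorem 1 applies to it.

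We claim that $U\to U(C)$ is continuous on closed convex processes of uniformly bounded norm satisfying (8.1) in $R^S$. Let $U_i\to U$. Cluster points of $U_i(C)$ lie in $U(C)$ by compactness.

Conversely, take $y\in C$, $y'\in U(y)$, and points $(y_i,y_i')\in G(U_i)$ tending to $(y,y')$. Let $\bar y\in C$ be positive on $S$. For large $i$, the point $(1-\varepsilon)y+\varepsilon\bar y$ of $C$ exceeds $(1-\varepsilon)y_i$ by a non-negative vector of size $O(\varepsilon)$. By (8.2), $U_i(C)$ contains a point within $O(\varepsilon)$ of $y'$. This proves the claim. The positivity of $\bar y$ also shows that $U(C)\ne\{0\}$ when $\|U\|>0$.

The theorem thus holds along each residue class modulo $N$. The growth factors for different classes agree, because $\|T\|<\infty$. To combine the classes, take $N$-th roots of their frequencies and adjoin $e^{2\pi i/N}$. ∎

In particular, in the second alternative the optimal terminal value at any prices $p$ has the form
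$$\langle T^k(a),p\rangle=\lambda_a^kk^{d_a}\big(\Psi_p(\zeta_1^k,\dots,\zeta_r^k)+o(1)\big),$$
with $\Psi_p$ continuous and the error uniform for bounded $p$. For particular $p$ the function $\Psi_p$ may vanish.

Polyhedral convexity cannot be dropped from Theorem 1, even when the powers are bounded.

Counterexample. Let $E$ be any infinite set of positive integers. Let $C\subset R^4$ be the closed convex hull of the points
$$(2^{-s},4^{-s},2^{-t},4^{-t}),\qquad s,t=0,1,2,\dots,\quad s+t\in E.$$
Put $M=\operatorname{diag}(\frac12,\frac14,2,4)$. Let $G(T)$ be the cone generated by the pairs $((1,y),(1,My))$ with $y\in C$ and $My\in C$. Then $T$ is a closed convex process. Since $C$ is compact and contains 0, we have $\|T^k\|\asymp1$.

Let $v_k$ be the minimum of
$$(y_2-2y_1+1)+(y'_4-2y'_3+1)$$
over all paths of length $k$ from $(1,y)$ to $(1,y')$. Since $y'=M^ky$, this expression is an affine function of $y$. At the generating points of $C$ it equals $(2^{-s}-1)^2+(2^{k-t}-1)^2$. Hence $v_k=0$ if $k\in E$, while $v_k\ge1/4$ if $k\notin E$.

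If $T^k$ were asymptotically quasi-periodic, so would be $v_k$. The set of $k$ with $v_k<1/4$ would then have bounded gaps. Taking for $E$ the powers of 2 gives a contradiction.

Two questions remain. Our normalization records only the fastest growing part of the final state, and we do not know whether there is a joint limit theorem when each good is measured on its own scale. Nor do we know whether the graphs of $T^k$ must be asymptotically quasi-periodic when $T$ is polyhedral but $T(0)\ne\{0\}$.
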